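# The Shrinkage Fixed-Point Estimator at Its Existence Threshold: Exact Asymptotics for Every Sample and Sample-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pascal, Chitour and Quek proved that, for $N>m$ observations in general position in dimension $m$, the shrinkage fixed-point estimator $\Sigma(\beta)$ tends to a Tyler estimator as $\beta\to0$. The threshold $\beta_*$ above which $\Sigma(\beta)$ exists was later found for arbitrary data. This paper determines the behaviour at that threshold, for every sample and all $m,N$. First, $\Sigma(\beta)^{-1}$ always extends analytically to $\beta_*$, and each eigenvalue of $\Sigma(\beta)$ behaves like an explicit integer power of $\beta-\beta_*$. Secondly, the relative derivative of $\Sigma(\beta)$ is bounded by an explicit function of $(m,N,\beta)$ alone, and a corresponding lower bound is proved. As a consequence, the convergence to Tyler's estimator is uniform over samples if and only if $m$ and $N$ are coprime. The results are then applied to the limiting detector in Space-Time Adaptive Processing (STAP).

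## I. Introduction

Adaptive detection in heavy-tailed clutter requires a robust estimate of the scatter matrix. Tyler's estimator [1], also called the Fixed-Point Estimator (FPE), is a standard choice. It fails to exist when the observations are too few, or when too many of them lie in a subspace. Diagonally loaded versions, with a shrinkage parameter $\beta$, were proposed in [2]–[4] for these situations.

For data in general position, Pascal, Chitour and Quek [5] found the values of $\beta$ for which the shrinkage FPE exists, proved its uniqueness, and identified its limit as $\beta\to0$ when $N>m$. Ollila and Tyler [6] extended the existence statement to arbitrary data, up to an equality case, and Sun, Babu and Palomar [7] gave a necessary and sufficient condition. Later work treats random samples [8], [9] and other penalties [10].

Degenerate samples have recently been studied for the *unregularized iteration*. Lerman and Zhang [11] prove that it converges to a singular matrix when the densest subspace is unique and at least critical. Holmes proves convergence of an associated least-squares operator [12], and obtains the exact rate of the iteration when there is a single critical subspace [13].

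To our knowledge, the limit statement of [5] has not been extended. It does not cover $N\le m$, samples with several FPEs, or samples with none, and it gives no rate. This paper describes the endpoint of the path $\beta\mapsto\Sigma(\beta)$ in all these cases (Theorem III.1). It also gives non-asymptotic bounds that do not depend on the data (Theorem III.2), which are new even in the setting of [5].

Several tools are borrowed. The convex potential in logarithmic weights goes back to Barthe [14], and the greedy formula to Edmonds [15]. Both are used in [13], which also rescales the weights of two blocks. Tight sets belong to the theory of principal partitions [16], and longest chains of blocks are used in [17] to bound approximate matrix scalings. Coprimality is a known source of stability for tight frames [18], [19]. The extremal frame of Appendix D is a version of Kadison's plane-rotation construction, as used for determinantal sampling in [20].

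Section II recalls the setting, and Section III states and proves the two theorems. Section IV gives an example and the consequences for detection, and Section V concludes. Five auxiliary propositions are proved in the appendices.

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $m,N\ge2$. The superscripts $H$ and $+$ denote the conjugate transpose and the pseudo-inverse. We write $[k]=\{1,\dots,k\}$, $t(A)=\sum_{n\in A}t_n$, $\mathbf 1_A$ for an indicator vector, $\mathbf 1=\mathbf 1_{[N]}$, and $\{u\}$ for the fractional part of $u$. The cone $\mathcal D$ of positive definite $m\times m$ matrices carries the Thompson distance
$$d(\Sigma_1,\Sigma_2)=\max_{v\ne0}\Big|\log\frac{v^H\Sigma_1v}{v^H\Sigma_2v}\Big|.$$

## II. Background

A *sample* is a family $x_1,\dots,x_N$ of nonzero vectors of $\mathbb K^m$. It is in *general position* if any $\min(m,N)$ of its vectors are linearly independent. The shrinkage FPE is the solution $\Sigma(\beta)\in\mathcal D$ of
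$$\Sigma=\gamma\sum_{n=1}^N\frac{x_nx_n^H}{x_n^H\Sigma^{-1}x_n}+\beta I,\qquad \gamma=(1-\beta)\frac mN. \tag{1}$$
A solution for $\beta=0$ is called an FPE. For $\beta>0$, multiplying (1) by $\Sigma^{-1}$ and taking traces gives $\operatorname{Tr}\Sigma^{-1}=m$ [5].

Let $\bar\beta=\max(0,1-N/m)$. The main theorem of [5] says that, in general position, (1) with $\beta\in(0,1]$ is solvable exactly when $\beta>\bar\beta$, and that the solution is unique. It also says that, if $N>m$, then $\Sigma(\beta)$ tends as $\beta\to0$ to the FPE $\Sigma(0)$ normalized by $\operatorname{Tr}\Sigma(0)^{-1}=m$.

For an arbitrary sample and $A\subset[N]$, let $V(A)$ be the span of $(x_n)_{n\in A}$ and let $r(A)=\dim V(A)$. Put
$$\gamma_*=\min_{A\ne\emptyset}\frac{r(A)}{|A|},\qquad \beta_*=1-\frac Nm\gamma_*\in[\bar\beta,1).$$
In this notation, the existence criterion of [7] reads $\beta>\beta_*$.

## III. Main contribution

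We begin with a convex reformulation of (1). Its existence statement is the known criterion just recalled, but its proof sets up the tools used later. For $t\in\mathbb R^N$, let
$$S(t)=I+\sum_ne^{t_n}x_nx_n^H,\qquad \Phi(t)=\log\det S(t)-\gamma\,t([N]).$$

**Proposition III.1.** *Let $0<\beta<1$. The Hessian of $\Phi$ is positive definite, and the solutions of (1) are the matrices $\beta S(t)$ with $\nabla\Phi(t)=0$. Such a point $t$ exists if and only if $\beta>\beta_*$. It is then unique and depends real-analytically on $\beta$ and on the sample. If $\beta\ge\beta_*$, then $\Phi$ is bounded below.*

*Proof.* The equation $\nabla\Phi(t)=0$ reads
$$e^{t_n}x_n^HS(t)^{-1}x_n=\gamma\qquad(n\in[N]), \tag{2}$$
which gives the correspondence with (1).

Call $J\subset[N]$ *independent* if $r(J)=|J|$, and let $g_J>0$ be its Gram determinant, with $g_\emptyset=1$. Unless stated otherwise, $J$ ranges over independent sets. By the Cauchy–Binet formula,
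$$\pi_t(J)=g_Je^{t(J)}/\det S(t)$$
is a probability law. Under this law, $\nabla\Phi=\mathbb E\mathbf 1_J-\gamma\mathbf 1$ and $\nabla^2\Phi=\operatorname{Cov}(\mathbf 1_J)$. The covariance is positive definite because the empty set and all singletons have positive probability.

At a critical point, $\gamma|A|=\mathbb E|J\cap A|<r(A)$ for every $A\neq\emptyset$, since $\pi_t(\emptyset)>0$. Thus $\gamma<\gamma_*$.

Conversely, put $U_a=\{n:t_n>a\}$. Then $t(J)\le\int_0^\infty r(U_a)\,da$, with equality when $J$ is built from nested bases of the sets $U_a$, $a\ge0$. Therefore
$$\max_J\big(t(J)-\gamma t([N])\big)=\int_0^\infty\big(r(U_a)-\gamma|U_a|\big)da+\gamma\sum_n\max(-t_n,0). \tag{3}$$
The function $\Phi$ is at least this quantity plus $\min_J\log g_J$. It is thus bounded below if $\gamma\le\gamma_*$ and coercive if $\gamma<\gamma_*$. Analyticity follows from the implicit function theorem. ∎

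Call $A$ *tight* if $r(A)=\gamma_*|A|$. Since $r(A\cup A')+r(A\cap A')\le r(A)+r(A')$, unions and intersections of tight sets are tight. Let $A_1$ be the largest tight set. While $A_k\ne\emptyset$, let $A_{k+1}$ be the intersection of the maximal proper tight subsets of $A_k$. This defines a chain
$$[N]=A_0\supset A_1\supsetneq\dots\supsetneq A_\ell\supsetneq A_{\ell+1}=\emptyset,\qquad \ell\ge1.$$
We call $\ell$ the *depth* of the sample and $h_n=\max\{k:n\in A_k\}$ the *level* of $n$.

For $k\ge1$, the complements in $A_k$ of its maximal proper tight subsets are the *blocks* of level $k$. Two distinct such subsets have union $A_k$, so these blocks partition $A_k\setminus A_{k+1}$.

Set $V_0=\mathbb K^m$ and $V_k=V(A_k)$ for $k\ge1$. For $0\le k\le\ell$, let $\Pi_k$ be the orthogonal projector onto $E_k=V_k\cap V_{k+1}^\perp$. Finally, put $\bar x_n=\Pi_{h_n}x_n$.

**Theorem III.1.** *Consider any sample, and let $\epsilon=\beta-\beta_*\downarrow0$.*

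*(i) There are positive functions $u_n$, real-analytic near $0$, such that*
$$\Sigma(\beta)=\beta\Big(I+\sum_n\epsilon^{-h_n}u_n(\epsilon)\,x_nx_n^H\Big).$$

*(ii) There are positive semidefinite matrices $C_k$ with range $E_k$ such that*
$$d\Big(\Sigma(\beta),\ \beta\sum_{k=0}^\ell\epsilon^{-k}C_k\Big)=O(\sqrt\epsilon).$$
*In particular, exactly $\dim E_k$ eigenvalues of $\Sigma(\beta)$ have order $\beta\epsilon^{-k}$. Moreover,*
$$C_k=\gamma_*\sum_{n:\,h_n=k}\frac{\bar x_n\bar x_n^H}{\bar x_n^HC_k^+\bar x_n}+\delta_{k0}\Pi_0, \tag{4}$$
*so that, for $k\ge1$, $C_k$ is an FPE in $E_k$ of the projected observations of level $k$.*

*(iii) The matrix $\Sigma(\beta)^{-1}$ extends analytically to $\beta_*$.*

- *If $\beta_*>0$, its value there is $C_0^+/\beta_*$, with kernel $V_1$, and $\Sigma$ has a pole of order $\ell$.*
- *If $\beta_*=0$, its value there is $C_1^+$, with kernel $V_2$, and $\Sigma$ has a pole of order $\ell-1$ (no pole if $\ell=1$).*

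*(iv) The following are equivalent: $\Sigma(\beta)$ converges; $\beta_*=0$ and $\ell=1$; an FPE exists. In that case $\mathbb K^m=\bigoplus_BV(B)$, the sum being over the blocks. If $Q_B$ are the projectors of this direct sum, the limit is the only FPE such that*
$$\operatorname{Tr}(Q_B\Sigma^{-1})=r(B)\quad\text{for every block }B. \tag{5}$$

*(v) If $\gamma_*=p/q$ in lowest terms, then $\ell\le\lfloor N/q\rfloor$, and this bound is attained for each possible value $\gamma_*<1$. In particular, for $N>m$, the largest possible order of a pole at $\beta_*=0$ is $\gcd(m,N)-1$.*

In general position with $N>m$, the only nonempty tight set is $[N]$. Condition (5) then becomes $\operatorname{Tr}\Sigma^{-1}=m$, and the limit theorem of [5] is recovered.

The constants in Theorem III.1 depend on the sample, while those of the next theorem do not. Define the *speed* of the path by
$$\sigma(\beta)=\big\|\Sigma(\beta)^{-1/2}\,\Sigma'(\beta)\,\Sigma(\beta)^{-1/2}\big\|_{\rm op},$$
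so that $d(\Sigma(\beta_1),\Sigma(\beta_2))\le\int_{\beta_1}^{\beta_2}\sigma$. Let $\varphi(u)=\{u\}(1-\{u\})$ and
$$\Lambda(\beta)=\frac mN\sum_{k=1}^N\frac{k}{\varphi(k\gamma)}-\frac1\beta .$$
This function is finite on $(\bar\beta,1)$, except at the finitely many points where some $k\gamma$ is an integer.

**Theorem III.2.**

*(i) For every sample and every $\beta\in(\beta_*,1)$, one has $\sigma(\beta)\le\Lambda(\beta)$.*

*(ii) Let $\beta\in(\bar\beta,1)$ satisfy $\Lambda(\beta)<\infty$, and let $\mu=\min(\gamma,1-\gamma)$. The supremum of $\sigma(\beta)$ over samples in general position is at least $\frac\mu2\Lambda(\beta)-\frac{3m}\mu$. It is at least $\frac\mu4\Lambda(\beta)$ when $\mu^2(N-1)\ge6$.*

*(iii) Let $N>m$ and $0<\beta<1$, and let $\Delta(\beta)$ be the supremum of $d(\Sigma(\beta),\Sigma(0))$ over samples in general position. If $\gcd(m,N)>1$, then $\Delta(\beta)=\infty$. If $\gcd(m,N)=1$, let $M$ be the least positive multiple of $m$ congruent to $1$ modulo $N$. Then $\Delta(\beta)<\infty$ if and only if $\beta<1/M$, and in that case*
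$$\Delta(\beta)\le mN(1+\log N)\,\frac{\beta}{1-M\beta}.$$

*(iv) Let $N\le m$, let the sample be in general position, and let $d_n$ be the distance from $x_n$ to the span of the other observations. For $0<\epsilon=\beta-\bar\beta<1/m$,*
$$(1-m\epsilon)\widetilde\Sigma\le\Sigma(\beta)\le\widetilde\Sigma,\qquad \widetilde\Sigma=\beta\Big(I+\frac N{m\epsilon}\sum_n\frac{x_nx_n^H}{d_n^2}\Big).$$

### A. Proof of Theorem III.1

We rescale each weight according to its level. The limiting potential is flat in one direction per block, and its first-order correction is strictly convex in those directions. This allows the implicit function theorem to be applied at $\epsilon=0$.

Let $L\subset\mathbb R^N$ be the span of the indicators of the blocks. It contains $h=\sum_{k\ge1}\mathbf 1_{A_k}$. Put
$$\lambda_J(v)=v(J)-\gamma_*v([N]),\qquad \nu(J)=-\lambda_J(h)=\sum_{k=1}^\ell\big(r(A_k)-|J\cap A_k|\big).$$
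Each $\nu(J)$ is a nonnegative integer.

**Proposition III.2.**

*(a) Some $J$ has $\nu(J)=0$, and for every such $J$ the form $\lambda_J$ vanishes on $L$.*

*(b) If $v\notin L$, then $\lambda_J(v)>0$ for some $J$ with $\nu(J)=0$.*

*(c) If $v\in L$ has a negative coordinate, then $\lambda_J(v)>0$ for some $J$ with $\nu(J)=1$.*

*Proof.* See Appendix A. ∎

*Part (i).* Substitute $t=s-(\log\epsilon)h$ and $\gamma=\gamma_*-m\epsilon/N$. Up to a term independent of $s$, $\Phi(t)$ equals
$$G(s,\epsilon)=\log\sum_{j\ge0}\epsilon^jZ_j(s)+\frac mN\epsilon\,s([N]),\qquad Z_j(s)=\sum_{\nu(J)=j}g_Je^{\lambda_J(s)}.$$
By (a), $Z_0>0$, so $G$ is analytic near $\mathbb R^N\times\{0\}$. Its expansion is $G=G_0+\epsilon G_1+O(\epsilon^2)$, where
$$G_0=\log Z_0,\qquad G_1=Z_1/Z_0+\tfrac mN\,s([N]).$$

By (a), $G_0$ is invariant under translations by $L$. Let $v\in L^\perp$ be nonzero. Applying (b) to $\pm v$ shows that $\lambda_J(v)$ takes both signs on $\{\nu=0\}$. Hence the second derivative of $G_0$ along $v$, which is a variance of $\lambda_J(v)$, is positive, and $G_0\to\infty$ along $v$. A convex function that tends to infinity on every ray is coercive. So the minimizers of $G_0$ form exactly one coset $s^\circ+L$.

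On this coset $Z_0$ is constant. Thus, for $v\in L$,
$$G_1(s^\circ+v)=\sum_{\nu(J)=1}c_Je^{\lambda_J(v)}+\frac mNv([N])+\text{const},\qquad c_J>0.$$
If $v\neq0$, one of $\pm v$ has a negative coordinate, so (c) shows that the second derivative along $v$ is positive. Moreover, $G_1\to\infty$ along $v$. This follows from (c) if $v$ has a negative coordinate, and from the linear term otherwise. Hence $G_1$ has a unique minimizer $s^*$ on $s^\circ+L$.

Let $P$ be the orthogonal projector onto $L$. Since $P\nabla G_0\equiv0$, the map
$$F(s,\epsilon)=\big((I-P)\nabla_sG,\ \epsilon^{-1}P\nabla_sG\big)$$
extends analytically to $\epsilon=0$, where it equals $((I-P)\nabla G_0,P\nabla G_1)$. It vanishes at $(s^*,0)$. Its Jacobian in $s$ at that point is block triangular on $L^\perp\oplus L$, and the diagonal blocks are the two positive definite Hessians just considered.

The implicit function theorem gives an analytic solution $s(\epsilon)$ of $F=0$ with $s(0)=s^*$. For small $\epsilon>0$, the point $s(\epsilon)-(\log\epsilon)h$ is the unique critical point of $\Phi$. This proves (i), with $u_n=e^{s_n}$.

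*Part (ii).* Let $D=\sum_k\epsilon^{k/2}\Pi_k$ and $S=\Sigma(\beta)/\beta$. Since $x_n\in V_{h_n}$, we have $\epsilon^{-h_n/2}Dx_n=\bar x_n+O(\sqrt\epsilon)$. Therefore
$$DSD=\sum_kC_k+O(\sqrt\epsilon),\qquad C_k=\delta_{k0}\Pi_0+\sum_{h_n=k}u_n(0)\bar x_n\bar x_n^H.$$
For $k\ge1$, the vectors $\bar x_n$ of level $k$ span $\Pi_kV_k=E_k$. So every $C_k$ has range $E_k$, and $\sum_kC_k\in\mathcal D$. The distance $d$ is invariant under congruence, which gives the estimate. The eigenvalue statement follows from the min–max principle. Passing to the limit in (2) gives $u_n(0)\,\bar x_n^HC_{h_n}^+\bar x_n=\gamma_*$, hence $\bar x_n\neq0$ and (4). Note that $\dim E_k=\gamma_*|A_k\setminus A_{k+1}|$ for $k\ge1$.

*Part (iii).* By (i) and Cramer's rule, $\Sigma^{-1}$ is meromorphic at $\epsilon=0$. It is bounded for $\epsilon>0$ because its trace is $m$, so it is analytic. If $\beta_*=0$, then $r([N])=m$ and $[N]$ is tight, so $E_0=\{0\}$ and $\beta=\epsilon$. The limits and the orders of the poles now follow from (ii).

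*Part (iv).* By (iii), convergence is equivalent to $\beta_*=0$ and $\ell=1$, and the limit $C_1$ is then an FPE.

Conversely, let $T$ be an FPE, scaled so that $T\ge I$. The right side $f_\beta$ of (1) is order preserving, and $f_\beta(T)=(1-\beta)T+\beta I\le T$. The iterates of $f_\beta$ from $T$ decrease and stay above $\beta I$, so they converge to a solution of (1). Thus $\Sigma(\beta)$ exists and is at most $T$ for all $\beta\in(0,1)$. This forces $\beta_*=0$ and $\ell=1$.

In this case the blocks partition $[N]$. Each block is tight, being the intersection of the complements of the others. Hence $\sum_Br(B)=m$ and the sum of the $V(B)$ is direct. Multiplying (1) by $Q_B$ on the left and by $\Sigma^{-1}$ on the right, and taking traces, gives
$$r(B)=(1-\beta)r(B)+\beta\operatorname{Tr}(Q_B\Sigma(\beta)^{-1}).$$
So (5) holds along the path and at its limit.

Here $\nu(J)=m-|J|$, so $G_0(s)=\log\det\sum_ne^{s_n}x_nx_n^H-\frac mNs([N])$. Every FPE has the form $\sum_ne^{s_n}x_nx_n^H$ with $\nabla G_0(s)=0$, that is, with $s\in s^*+L$. Two FPEs therefore differ by a left factor $\sum_Bc_BQ_B$ with $c_B>0$. This factor divides the left side of (5) by $c_B$, so only one FPE satisfies (5).

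*Part (v).* The size of a tight set is a multiple of $q$. Hence $q\le N$ and $\ell\le\lfloor N/q\rfloor$. When $\beta_*=0$, we have $q=N/\gcd(m,N)$. Sharpness is the object of the next proposition, which completes the proof of the theorem.

**Proposition III.3.** *Let $p/q\in(0,1)$ be in lowest terms, with $p/q\le m/N$ and $q\le N$. Then some sample has $\gamma_*=p/q$ and $\ell=\lfloor N/q\rfloor$.*

*Proof.* See Appendix B. ∎

### B. Proof of Theorem III.2

For (i) and (ii), assume $\Lambda(\beta)<\infty$, and put
$$\varphi_k=\varphi(k\gamma),\qquad a_k=\frac k{\varphi_k},\qquad R=\frac mN\sum_{k<N}a_k.$$
We have $\varphi_N=\varphi(m\beta)$, and $1/\varphi(u)-1/u\ge1$ for $u>0$. Together with $\varphi\le1/4$, this gives
$$\Lambda-R=\frac m{\varphi_N}-\frac1\beta\ge m,\qquad R\ge2m(N-1). \tag{6}$$

At the critical point $t$, define $z_n=e^{t_n/2}S^{-1/2}x_n$ and $T_k=\sum_{n\le k}z_nz_n^H$. Then $\|z_n\|^2=\gamma$ and $T_N=I-S^{-1}$. The Hessian $K=\nabla^2\Phi(t)$ satisfies
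$$K_{ij}=\gamma\delta_{ij}-|z_i^Hz_j|^2,\qquad \Gamma_{jk}:=\mathbf 1_{[j]}^TK\mathbf 1_{[k]}=\operatorname{Tr}\big(T_j(I-T_k)\big)\ge0\quad(j\le k). \tag{7}$$
Differentiating (2) gives $y:=dt/d\gamma=K^{-1}\mathbf 1$. Consequently,
$$\Xi:=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}=\Sigma^{-1}+\sum_n\theta_nz_nz_n^H,\qquad \theta_n=\frac1\beta-\frac mNy_n. \tag{8}$$

**Proposition III.4.** *For every sample,*
$$\frac N{m\beta}\le\max_ny_n\le\sum_{k\le N}a_k,\qquad \max_ny_n-\min_ny_n\le\sum_{k<N}a_k.$$

*Proof.* See Appendix C. ∎

*Part (i).* The proposition gives $-\Lambda\le\min_n\theta_n\le0$ and $\max_n\theta_n\le R$. Since $0\le T_N\le I$ and $0\le\Sigma^{-1}\le mI$, equations (8) and (6) yield
$$-\Lambda I\le\Xi\le(m+R)I\le\Lambda I.$$

*Part (ii).* The logarithmic derivative of the identity $\beta e^{t_n}x_n^H\Sigma^{-1}x_n=\gamma$ gives $z_n^H\Xi z_n/\gamma=\theta_n+1/(1-\beta)$. Averaging over $n$, we obtain
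$$\sigma(\beta)\ge\frac m{N^2}\mathbf 1^TK^{-1}\mathbf 1-\frac1\beta-\frac1{1-\beta}.$$

**Proposition III.5.** *The supremum of $\mathbf 1^TK^{-1}\mathbf 1$ over samples in general position is at least*
$$\frac{\mu N}2\sum_{k<N}a_k+\frac{N^2}{\varphi_N}-\frac{2N^2}\mu.$$

*Proof.* See Appendix D. ∎

Since $1/(1-\beta)=m/(N\gamma)\le m/\mu$, it follows that
$$\sup\sigma(\beta)\ge\frac\mu2R+(\Lambda-R)-\frac{3m}\mu\ge\frac\mu2\Lambda-\frac{3m}\mu.$$
The second claim of (ii) follows from (6).

*Part (iii).* Suppose $\gcd(m,N)=1$ and $\beta<1/M$, and write $M=bm$. For $k<N$, let $j_k\in[N-1]$ be the residue of $km$ modulo $N$. Then $k\equiv j_kb\pmod N$, so $k\le j_kb$ and $km\le j_kM$. Hence
$$\{k\gamma\}=\frac{j_k-km\beta}N,\qquad \varphi_k\ge(1-M\beta)\frac{j_k(N-j_k)}{N^2}.$$
The map $k\mapsto j_k$ permutes $[N-1]$, and $j_{N-k}=N-j_k$. Pairing $k$ with $N-k$ gives
$$\sum_{k<N}\frac k{j_k(N-j_k)}=\frac N2\sum_{j<N}\frac1{j(N-j)}=\sum_{j<N}\frac1j.$$
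Also, $\Lambda-R=m/(1-m\beta)\le m/(1-M\beta)$. Therefore
$$\Lambda(\beta)\le\frac{\Lambda(0^+)}{1-M\beta},\qquad \Lambda(0^+)=mN\sum_{j\le N}\frac1j. \tag{9}$$
Integrating (i) from $0$ to $\beta$ proves the bound on $\Delta$. The next proposition covers the remaining cases.

**Proposition III.6.** *Let $N>m$ and $0<\beta<1$. If $\gcd(m,N)>1$, or if $\gcd(m,N)=1$ and $\beta\ge1/M$, then $\Delta(\beta)=\infty$.*

*Proof.* See Appendix E. ∎

*Part (iv).* Let $Y$ have columns $e^{t_n/2}x_n$, and put $Q=(I+Y^HY)^{-1}=I-Y^HS^{-1}Y$. By (2), the diagonal entries of $Q$ equal $1-\gamma=m\epsilon/N$. Hence $\|Q\|_{\rm op}\le\operatorname{Tr}Q=m\epsilon$, and
$$Q\le(Y^HY)^{-1}=Q(I-Q)^{-1}\le Q/(1-m\epsilon).$$
The $n$th diagonal entry of $(Y^HY)^{-1}$ is $e^{-t_n}/d_n^2$. Thus $1-m\epsilon\le e^{t_n}d_n^2\,m\epsilon/N\le1$, which gives (iv) and completes the proof. ∎

**Remark III.1.**

- The proof of Theorem III.1 also determines the leading coefficients. The vector $(\log u_n(0))_n$ is the unique minimizer of $G_1$ among the minimizers of $G_0$. This fixes the scales that (4) leaves free.
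- The singularities of $\Lambda$ have optimal coefficients. Suppose $\gamma$ equals $p/q<1$ at $\beta_0$, in lowest terms and with $q\le N$. As $\beta\downarrow\beta_0$, the product $(\beta-\beta_0)\Lambda(\beta)$ tends to $\lfloor N/q\rfloor$ if $\beta_0>0$, and to $\gcd(m,N)-1$ if $\beta_0=0$. These are exactly the pole orders attained in Theorem III.1(v).
- Let $m,N$ be large and coprime, with $m/N$ in a fixed compact subset of $(0,1)$. By Theorem III.2(i), (ii) and (9), the best sample-free Lipschitz constant of the path near $0$ has exact order $mN\log N$.

## IV. Example and application to STAP detection

### A. A sample without an FPE

Take $x_1=x_2=(1,0)^T$, $x_3=(1,1)^T$ and $x_4=(1,-1)^T$, a configuration that also appears in [12]. The nonempty tight sets are $\{1,2\}$ and $[4]$, so $\beta_*=0$ and $\ell=2$. Substitution in (1) shows that
$$\Sigma(\beta)=\frac{1+\beta}2\operatorname{diag}(\beta^{-1},1).$$
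The estimator exists for all $\beta>0$ and has a simple pole at $0$. Its inverse is analytic there, with kernel $V_2=\operatorname{span}(x_1)$.

### B. The limiting detector

For a steering vector $v$ and a test vector $w$, the adaptive normalized matched filter used in [5] is
$$\frac{|v^H\Sigma^{-1}w|^2}{(v^H\Sigma^{-1}v)(w^H\Sigma^{-1}w)}.$$
By Theorem III.1(iii), it extends analytically to $\beta_*$ whenever $v$ and $w$ lie outside the limiting kernel, even if $\Sigma(\beta)$ diverges. For $N<m$ independent observations, $\Sigma(\beta)^{-1}\to\frac m{m-N}\Pi_0$. The limiting detector then projects out the secondary data and applies the normalized matched filter.

Consider next an idealized low-rank model without thermal noise. Suppose $N-s$ observations are in general position in a clutter subspace $W$ of dimension $r_c<m$. The other $s$ observations are arbitrary vectors outside $W$, and $N-s>r_c\max(s,1)$.

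A nonempty set $A$ of clutter indices satisfies $r(A)\ge|A|\,r_c/(N-s)$, with equality only for the full set. Adding contaminated observations raises the rank by at least $1>sr_c/(N-s)$. So the clutter indices form the only nonempty tight set, and
$$\beta_*=1-\frac{r_cN}{m(N-s)},\qquad \ker\lim_{\beta\downarrow\beta_*}\Sigma(\beta)^{-1}=W.$$
The limiting filter therefore cancels exactly the clutter subspace, whatever the contaminated cells contain.

The parameters of [5] ($m=256$, $r_c=45$, $N=400$, $s=2$) give $\beta_*\approx0.82$, while the best values reported there are $0.7$ and $0.8$. Since real data contain noise, this proximity is only an observation.

## V. Conclusion

The limit theorem of [5] has been extended to every sample. At the existence threshold, the inverse of the shrinkage FPE is analytic, and the chain of tight sets gives the order of every eigenvalue. Along the path, the speed obeys a data-independent bound, which is sharp up to a constant when $N$ is large and $\gamma$ stays away from $0$ and $1$. For $N>m$, the convergence to Tyler's estimator is uniform over samples exactly when $m$ and $N$ are coprime.

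## Appendix A. Proof of Proposition III.2

Every tight set $A$ is a union of blocks. Indeed, $A\subset A_1$, and the blocks partition $A_1$. If $A$ meets a block $B$ of level $k$, then $(A\cap A_k)\cup(A_k\setminus B)$ is tight and strictly contains $A_k\setminus B$. By maximality it equals $A_k$, so $B\subset A$.

*(a)* Nested bases of $A_\ell\subset\dots\subset A_1$ give a set $J$ with $\nu(J)=0$. Let $J$ be any such set, and let $B$ be a block of level $k$. Then $|J\cap A_k|=\gamma_*|A_k|$ and $|J\cap(A_k\setminus B)|\le\gamma_*|A_k\setminus B|$, so $|J\cap B|\ge\gamma_*|B|$. Summed over all blocks, both sides equal $\gamma_*|A_1|$. Hence
$$|J\cap B|=\gamma_*|B|\quad\text{for every block }B, \tag{10}$$
which is (a).

*(b)* Suppose $\lambda_J(v)\le0$ whenever $\nu(J)=0$. For small $\eta>0$, the vector $t=h+\eta v$ satisfies $\lambda_J(t)=-\nu(J)+\eta\lambda_J(v)\le0$ for all $J$. By (3) with $\gamma=\gamma_*$, we have $t\ge0$, and every $U_a$ with $a\ge0$ is tight. Thus $t=\int_0^\infty\mathbf 1_{U_a}\,da\in L$, and $v\in L$.

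*(c)* Let $v\in L$ satisfy $\lambda_J(v)\le0$ whenever $\nu(J)=1$. The vector $v$ vanishes outside $A_1$. We show by induction on $k$ that its value on each block $B$ of level $k$ is nonnegative. Fix $J_0$ with $\nu(J_0)=0$.

If $k=1$, pick $i\in J_0\cap B$, which exists by (10). The set $J=J_0\setminus\{i\}$ has $\nu(J)=1$ and $\lambda_J(v)=-v_i$. So $v_i\ge0$.

If $k\ge2$, the set $A'=A_{k-1}\setminus B$ is not tight. Otherwise it would lie in a maximal proper tight subset of $A_{k-1}$. That subset would also contain $A_k\supset B$, hence all of $A_{k-1}$, which is impossible.

By (10), $r(A')>\gamma_*|A'|=|J_0\cap A'|$. So some $j\in A'$ has $x_j\notin V(J_0\cap A')$. Again by (10), $J_0$ contains a basis of the tight set $A_k\setminus B\subset A'$. Hence $j\notin A_k$, that is, $h_j=k-1$.

Expand $x_j$ in the basis of $V_{k-1}$ indexed by $J_0\cap A_{k-1}$. Some $i\in J_0\cap B$ has a nonzero coefficient, so $J=(J_0\setminus\{i\})\cup\{j\}$ is independent. It satisfies $\nu(J)=h_i-h_j=1$ and $\lambda_J(v)=v_j-v_i$. Therefore $v_i\ge v_j\ge0$. ∎

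## Appendix B. Proof of Proposition III.3

Put $\gamma_0=p/q$ and $l=\lfloor N/q\rfloor$, so that $lp\le m$. Choose subspaces $F_1\subset\dots\subset F_l\subset F_{l+1}=\mathbb K^m$ with $\dim F_j=jp$ for $j\le l$. Let $I_j=[\min(jq,N)]$. Then $\dim F_j\ge\gamma_0|I_j|$ for all $j\le l+1$. Choose the $x_n$ successively, with $x_n\in F_{\lceil n/q\rceil}$ outside every proper subspace of $F_{\lceil n/q\rceil}$ spanned by a set of earlier vectors.

A nonempty independent set $A$ has $r(A)>\gamma_0|A|$. If $A$ is dependent, let $n$ be its last element such that $x_n\in V(A\cap[n-1])$, and let $j=\lceil n/q\rceil$. By construction, $V(A\cap[n-1])=F_j$. So
$$r(A)=\dim F_j+|A\setminus[n]|\ge\gamma_0|I_j|+|A\setminus[n]|\ge\gamma_0|A|.$$
Equality requires $A=I_j$, with $|I_j|$ a multiple of $q$. Conversely, $r(I_j)\le jp=\gamma_0|I_j|$ for $j\le l$. Thus $\gamma_*=\gamma_0$, the nonempty tight sets are $I_1\subsetneq\dots\subsetneq I_l$, and $\ell=l$. ∎

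## Appendix C. Proof of Proposition III.4

The function $\varphi$ is subadditive. Indeed, for $a,b\in[0,1)$, the difference $\varphi(a)+\varphi(b)-\varphi(a+b)$ equals $2ab$ if $a+b\le1$, and $2(1-a)(1-b)$ otherwise.

Relabel the sample so that $y_1\ge\dots\ge y_N$. The eigenvalues $\tau_i$ of $T_k$ lie in $[0,1]$ and sum to $k\gamma$. By (7),
$$\Gamma_{kk}=\sum_i\varphi(\tau_i)\ge\varphi_k.$$

The off-diagonal entries of $K$ are nonpositive, and its row sums $z_n^HS^{-1}z_n$ are positive. Therefore $1=(Ky)_N\le y_N\sum_jK_{Nj}$, which gives $y_N>0$.

With $y_{N+1}=0$, we can write $y=\sum_j(y_j-y_{j+1})\mathbf 1_{[j]}$, and all the coefficients are nonnegative. Since all entries of $\Gamma$ are nonnegative,
$$k=\mathbf 1_{[k]}^TKy=\sum_j\Gamma_{kj}(y_j-y_{j+1})\ge\varphi_k(y_k-y_{k+1}).$$
Hence $y_k-y_{k+1}\le a_k$, and summation gives both upper bounds. Finally,
$$N=\mathbf 1^TKy\le y_1\mathbf 1^TK\mathbf 1\le y_1\operatorname{Tr}(I-T_N)=y_1m\beta. \qquad∎$$

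## Appendix D. Proof of Proposition III.5

*Step 1: an extremal frame.* Let $p_k=\{k\gamma\}\in(0,1)$. We construct $z_n\in\mathbb R^m$ with $\|z_n\|^2=\gamma$ such that
$$T_k=\sum_{n\le k}z_nz_n^T=P_k+p_ke_ke_k^T.$$
Here $P_k$ is an orthogonal projector of rank $\lfloor k\gamma\rfloor$, and $e_k$ is a unit vector in its kernel. Start with $z_1=\sqrt\gamma\,e_1$. At step $k<N$, write $p=p_k$ and $p'=p_{k+1}$.

If $p'=p+\gamma$, take $z_{k+1}=\sqrt\gamma\,e_k$ and $e_{k+1}=e_k$.

If $p'=p+\gamma-1$, take a unit vector $f\in\ker T_k$. It exists because $\lceil N\gamma\rceil\le m$. Set
$$c=\frac{p'(1-p)}{p(1-p')}\in(0,1),\qquad e_{k+1}=\sqrt c\,e_k+\sqrt{1-c}\,f,$$
$$T_{k+1}=P_k+e_ke_k^T+ff^T-(1-p')e_{k+1}e_{k+1}^T.$$
The difference $T_{k+1}-T_k$ is supported on the plane spanned by $e_k$ and $f$. On this plane it has trace $\gamma$ and determinant $p'-p+p(1-p')(1-c)=0$. It is therefore of the form $z_{k+1}z_{k+1}^T$ with $\|z_{k+1}\|^2=\gamma$.

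*Step 2: its Hessian.* Define $K$ and $\Gamma$ by (7). For $j\le k$, we have $\ker T_k\subset\ker T_j$, so $\Gamma_{jk}=(1-p_k)e_k^TT_je_k$. It follows that
$$\Gamma_{kk}=\varphi_k,\qquad \Gamma_{j,k+1}=\kappa_k\Gamma_{jk}\quad(j\le k), \tag{11}$$
where $\kappa_k=(1-p')/(1-p)$ in the first case and $\kappa_k=p'/p$ in the second. In both cases $0<\kappa_k<1$.

Let $a<b$ be the two numbers $p,p'$, and let $\delta=b-a$, so that $\delta\ge\mu$. Then $\Gamma_{k,k+1}=a(1-b)\le(1-\delta)^2/4$. With $\rho_k=\Gamma_{k,k+1}/\sqrt{\varphi_k\varphi_{k+1}}$, we get
$$\rho_k^2=\frac{a(1-b)}{a(1-b)+\delta}\le\Big(\frac{1-\mu}{1+\mu}\Big)^2,\qquad \frac{\kappa_k}{\varphi_{k+1}}=\frac1{b(1-a)}\le\frac1\mu.$$

By (11), the successive Schur complements of $\Gamma$ are $\varphi_{k+1}(1-\rho_k^2)>0$. So $\Gamma$ and $K$ are positive definite. Also, $\Gamma_{jk}/\sqrt{\varphi_j\varphi_k}=\rho_j\cdots\rho_{k-1}$ for $j<k$. The row sums of this normalized matrix are at most $1/\mu$, whence $\Gamma\le\mu^{-1}\operatorname{diag}(\varphi_k)$.

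Let $w=(1,\dots,N)^T$. The change of basis to the vectors $\mathbf 1_{[k]}$ gives $\mathbf 1^TK^{-1}\mathbf 1=w^T\Gamma^{-1}w$. Let a tilde denote deletion of the last index, and write $\kappa=\kappa_{N-1}$. The Schur complement formula and (11) give
$$w^T\Gamma^{-1}w=\tilde w^T\tilde\Gamma^{-1}\tilde w+\frac{(N-\kappa(N-1))^2}{\varphi_N(1-\rho_{N-1}^2)}\ge\mu\sum_{k<N}ka_k+\frac{N^2(1-2\kappa)}{\varphi_N}.$$
The last term is at least $N^2/\varphi_N-2N^2/\mu$.

*Step 3: an arithmetic inequality.* Subadditivity of $\varphi$ gives $a_{j+k}\ge\min(a_j,a_k)$. Consider a nonempty set $\{k<N:a_k>\tau\}$, with least element $q$. It is a disjoint union of arithmetic progressions of step $q$, each with first term at least $q$ and last term at least $N-q$. The mean of its elements is thus at least $N/2$. Integration over $\tau>0$ gives
$$\sum_{k<N}ka_k\ge\frac N2\sum_{k<N}a_k.$$
So $K$ satisfies the stated bound.

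*Step 4: approximation by samples.* For $\eta$ near $0$ and vectors $z_n'\in\mathbb K^m$ near $z_n$, put $W_\eta=(1+\eta)I-T_N$ and
$$\Psi(t)=\log\det\Big(W_\eta+\sum_ne^{t_n}z_n'(z_n')^H\Big)-\gamma t([N]).$$
For $\eta=0$ and $z'=z$, the point $t=0$ is critical, with invertible Hessian $K$. By the implicit function theorem, for nearby $(\eta,z')$ there is a critical point whose Hessian tends to $K$ as $(\eta,z')\to(0,z)$.

Take $\eta>0$ and $z'$ in general position. Then $W_\eta\in\mathcal D$, and $\Psi$ differs by a constant from the potential $\Phi$ of the sample $(W_\eta^{-1/2}z_n')_n$, which is in general position. ∎

## Appendix E. Proof of Proposition III.6

In each case we choose a degenerate sample $X^0$, and samples $X^i\to X^0$ in general position with estimators $\Sigma_i$. We assume that $d(\Sigma_i(\beta),\Sigma_i(0))\le c$ for all $i$, and derive a contradiction.

*Case $\gcd(m,N)>1$.* Proposition III.3 gives $X^0$ with $\beta_*=0$ and $\ell\ge2$. By Proposition III.1, $\Sigma_i(\beta)$ converges in $\mathcal D$. Hence the matrices $\Sigma_i(0)$ stay in a compact subset of $\mathcal D$. Any limit point is an FPE of $X^0$, which contradicts Theorem III.1(iv).

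*Case $\gcd(m,N)=1$ and $\beta\ge1/M$.* Write $M=bm=aN+1$, with $1\le a<b<N$. Proposition III.3 gives $X^0$ with $\gamma_*=a/b<m/N$, that is, with $\beta_*=1/M\le\beta$. Let $\mathcal N$ be the family of sets that are dependent for $X^0$. Let $\Phi^i$ be the potential of $X^i$ at the parameter $\beta$, let $t^i$ be its minimizer, and let $\pi_i$ be the corresponding law.

We first show that $\pi_i(\mathcal N)\to0$. The number $\iota=\inf\Phi^0$ is finite by Proposition III.1, and pointwise convergence gives $\limsup\Phi^i(t^i)\le\iota$. For $J\notin\mathcal N$, we have $g_J^i/g_J^0\to1$. Hence
$$\big(1-\pi_i(\mathcal N)\big)e^{\Phi^i(t^i)}\ge(1-o(1))e^{\Phi^0(t^i)}\ge(1-o(1))e^{\iota},$$
which proves the claim.

Next, dropping the index $i$ from the data, write
$$\Sigma_i(0)=\sum_n\omega_nx_nx_n^H,\qquad \omega_n=\frac{m/N}{x_n^H\Sigma_i(0)^{-1}x_n}.$$
By the Cauchy–Binet formula, $\hat\pi_i(J)=g_J\prod_{n\in J}\omega_n/\det\Sigma_i(0)$ is a probability law on the sets of size $m$, and each index has marginal $m/N$. Let $A$ be a nonempty tight set of $X^0$. Outside $\mathcal N$ we have $|J\cap A|\le\gamma_*|A|$. Taking expectations gives
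$$\hat\pi_i(\mathcal N)\ge m/N-\gamma_*>0.$$

For $|J|=m$, we have $\pi_i(J)=g_J\prod_{n\in J}(\beta e^{t_n^i})/\det\Sigma_i(\beta)$. The distance bound gives
$$\beta e^{t_n^i}=\frac\gamma{x_n^H\Sigma_i(\beta)^{-1}x_n}\ge(1-\beta)e^{-c}\omega_n,\qquad \det\Sigma_i(\beta)\le e^{mc}\det\Sigma_i(0).$$
Thus $\pi_i(\mathcal N)\ge(1-\beta)^me^{-2mc}(m/N-\gamma_*)$, which contradicts $\pi_i(\mathcal N)\to0$. ∎
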